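\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\ep}{\hbox{ }\hfill$\Box$}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title{A change-of-control approach to the McKean-Vlasov model of distributed electricity generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the optimal investment formulae of A\"id, Basei and Pham for a consumer who installs solar panels, a centralised firm and a social planner. We keep their hypotheses: the discount rate exceeds the squared volatility of solar generation, the price has a finite discounted second moment and is driven by an independent Brownian motion, and the planner's cost satisfies a convexity condition. We take as a new control the investment rate in excess of a linear feedback. It\^o's formula turns the quadratic part of the cost into the squared norm of this control, and the same identity proves admissibility. Fubini's theorem turns the linear part into a scalar product. Each cost is thus a squared distance plus a constant, and its minimiser can be read off. No verification theorem, backward stochastic differential equation or martingale representation is used. The long-term capacities and the asymptotic Pareto price follow in a few lines.
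\end{abstract}

\vspace{3mm}
\noindent {\bf JEL Classification}: C61, L94, Q42.

\vspace{3mm}
\noindent {\bf MSC Classification}: 93E20, 49N10, 49N80.

\vspace{3mm}
\noindent {\bf Key words}: distributed generation, McKean-Vlasov, linear-quadratic control, random coefficients.

\section{Introduction}

This paper revisits the control problems on which A\"id, Basei and Pham (2020) \cite{ABP} build their study of distributed electricity generation. A consumer chooses how fast to install solar panels. She buys the rest of her power at a random price, and she dislikes the variance of her own production. The variance makes her problem one of McKean-Vlasov type, and the price, for which no model is postulated, makes its coefficients random. The central result of \cite{ABP} is a closed formula for her optimal installation rate, with companion formulae for a centralised firm and for a social planner. Our purpose is to prove these formulae, with no additional hypothesis, by more elementary means.

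The literature on linear-quadratic McKean-Vlasov control separates the state into its mean and its centred part, which leads to two Riccati equations: see Yong (2013) \cite{Yong}, and Huang et al.~(2015) \cite{HLY} for the infinite horizon. A random linear term in the cost is usually handled by a backward stochastic differential equation (BSDE). The proof in \cite{ABP}, developed in general form by Basei and Pham (2019) \cite{BP}, establishes a weak martingale optimality principle and postulates a random value function with four coefficients. It then solves two Riccati equations and two backward equations, and checks a transversality condition and the admissibility of the candidate. Li et al.~(2021) \cite{LSY} treat general infinite-horizon problems through mean-square stabilisability and linear BSDEs. More recently, and on a finite horizon, Hounkpe et al.~(2026) \cite{HFG} reduce a conditional problem with additive noise to two forward-backward systems, and Wei and Yong (2026) \cite{WY} develop operator-valued backward equations. These general theories cover many problems that we do not consider.

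The ingredients of our argument are classical. Completing the square with a Riccati solution is standard in deterministic control, see Willems (1971) \cite{Willems}, and is used for mean-field problems by Duncan and Tembine (2018) \cite{DT}. The closest precedent for our change of control is \cite[Proposition 2.4]{LSY}, where admissible controls are written as a stabilising feedback plus a free process. Viewing the two Riccati solutions as one operator on random variables is done in \cite{WY}. Decision rules made of a feedback and a discounted forecast are familiar from Hansen and Sargent (1980) \cite{HS} and, in continuous time, from Bank et al.~(2017) \cite{BSV}.

Our first contribution is to combine these ingredients so that the backward equations and the verification are not needed. We complete the square in the quadratic part of the cost only. The resulting identity shows that every square-integrable free process gives an admissible control. The linear part is then computed from the forward equation, by exchanging two integrals. This is Lemma \ref{lem}, and the formulae of the three players follow from it by substitution. We do not know of an earlier proof of these formulae along these lines.

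Our second contribution concerns the planner, whose Riccati equations are matrix-valued. In \cite{ABP} they are solved as limits of finite-horizon problems, using the theory of Riccati differential equations. We obtain a solution from the intermediate value theorem in one variable, under a slightly weaker convexity condition. Under this condition we also shorten the criterion for an admissible asymptotic Pareto price.

Section \ref{sec:model} recalls the model. Section \ref{sec:players} proves the lemma and states the optimal strategies. Section \ref{sec:pareto} deals with the Pareto price, Section \ref{sec:ext} with two extensions, and Section \ref{sec:conclu} concludes. The substitutions for each player are carried out in the Appendix.

\section{Model and control problems}\label{sec:model}

Let $(W,W^0)$ be a two-dimensional Brownian motion with respect to a filtration $\F=(\Fc_t)_{t\ge0}$ satisfying the usual conditions, and let $\F^0=(\Fc^0_t)_{t\ge0}$ be the augmented filtration of $W^0$. In any dimension, $\Hc$ is the Hilbert space of $\F$-progressively measurable processes with finite norm $\|\cdot\|$ for the scalar product
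\[
\langle u,v\rangle=\E\Big[\int_0^\infty e^{-\rho t}u_t'v_t\,dt\Big],
\]
where $'$ is transposition. Uniqueness of controls is meant in $\Hc$, and conditional expectations indexed by time are taken in their optional version. For a random vector $\xi$ we write $\bar\xi=\E[\xi]$ and $\tilde\xi=\xi-\bar\xi$.

The model is that of \cite{ABP}. The consumer and the firm choose real-valued installation rates $\alpha,\nu\in\Hc$, and their capacities follow
\[
dX_t=b\alpha_t\,dt+\sigma X_t\,dW_t,\qquad dQ_t=\nu_t\,dt,\qquad (X_0,Q_0)=(x_0,q_0)\in\R^2.
\]
Given the demand $D$ and the price process $P$, their costs are
\begin{align*}
J_1(\alpha)&=\E\Big[\int_0^\infty e^{-\rho t}\Big(c\alpha_t+\gamma\alpha_t^2+(1+\theta)P_t(D-X_t)+\eta\,{\rm Var}[X_t]\Big)dt\Big],\\
J_2(\nu;X)&=\E\Big[\int_0^\infty e^{-\rho t}\Big(h\nu_t^2+\lambda(D-X_t-Q_t)^2+\Big(\frac{\pi_0X_t+\pi_1Q_t}{D}-P_t\Big)(D-X_t)\Big)dt\Big].
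\end{align*}
The social planner minimises $J_1+J_2$ over both rates. The constants $\rho,b,\sigma,\gamma,\eta,h,\lambda,D$ are positive, the unit cost $c$ and the transmission cost $\theta$ are nonnegative, and the carbon tax parameters satisfy $0\le\pi_0\le\pi_1$. Until Section \ref{sec:ext} we assume, as in \cite{ABP}, that
\begin{equation}\label{hyp}
\rho>\sigma^2,\qquad P\in\Hc,\qquad P\text{ is $\F^0$-adapted}.
\end{equation}
We abbreviate $a=\rho c/b$ and $\beta=1-\pi_1/(2\lambda D)$.

We use the following textbook fact (see \cite[Chapter 1]{YZ}). A linear stochastic differential equation with constant coefficients, whose forcing term is square-integrable on each $[0,\tau]\times\Omega$, has a unique solution, and the supremum of this solution on $[0,\tau]$ is square-integrable. Hence the stochastic integrals that arise from It\^o's formula for quadratic forms have mean zero. For instance, with $2\epsilon=\rho-\sigma^2$,
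\[
\frac{d}{dt}\E[e^{-\rho t}X_t^2]=e^{-\rho t}\E[2b\alpha_tX_t-2\epsilon X_t^2]\le e^{-\rho t}\E[b^2\alpha_t^2/\epsilon-\epsilon X_t^2],
\]
so that
\begin{equation}\label{XinH}
\epsilon\|X\|^2\le x_0^2+b^2\|\alpha\|^2/\epsilon .
\end{equation}
The same computation with $\sigma=0$ gives $Q\in\Hc$, and all the costs are finite.

\section{Optimal strategies of the players}\label{sec:players}

We bring the consumer's problem to a normal form, solve that form, and then apply the solution to the other two players.

\subsection{The consumer's problem}

Since $\bar X_t=x_0+b\int_0^t\bar\alpha_s\,ds$, Fubini's theorem gives
\begin{equation}\label{annuity}
\langle c,\alpha\rangle=\langle a,X\rangle-cx_0/b.
\end{equation}
In words, buying capacity amounts to renting it at the annuity $a$. Up to an additive constant, $b^2J_1/\gamma$ is therefore of the form
\begin{equation}\label{normal}
\begin{gathered}
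I(u)=\|u\|^2+\langle\tilde Z,G\tilde Z\rangle+\langle\bar Z,M\bar Z\rangle-2\langle p,Z\rangle,\\
dZ_t=u_t\,dt+SZ_t\,dW_t,\qquad Z_0=z,
\end{gathered}
\end{equation}
with
\begin{equation}\label{dataC}
Z=X,\quad u=b\alpha,\quad S=\sigma,\quad G=\frac{b^2\eta}{\gamma},\quad M=0,\quad p=\frac{b^2}{2\gamma}\big((1+\theta)P-a\big).
\end{equation}
With the planner in mind, we study \eqref{normal} for $z\in\R^d$, $p\in\Hc$ and symmetric $d\times d$ matrices $S,G,M$; for the consumer, all matrices below are numbers. We minimise over $\Uc=\{u\in\Hc:Z\in\Hc\}$. By \eqref{XinH}, $\Uc=\Hc$ for each of the three players.

Suppose that $k$ and $\ell$ are symmetric positive-definite solutions of
\begin{equation}\label{ric}
k^2+\rho k=G+SkS,\qquad \ell^2+\rho\ell=M+SkS.
\end{equation}
Define an operator $A$ on $L^2(\Omega;\R^d)$ by
\[
A\xi=k\tilde\xi+\ell\bar\xi,\qquad\text{so that}\qquad e^{-tA}\xi=e^{-tk}\tilde\xi+e^{-t\ell}\bar\xi.
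\]
Centred and constant vectors are orthogonal, so $A$ is self-adjoint and positive, with a bounded inverse. Define also the discounted forecast
\begin{equation}\label{defy}
y_t=\E\Big[\int_t^\infty e^{-(\rho+A)(s-t)}p_s\,ds\,\Big|\,\Fc_t\Big].
\end{equation}
Since $e^{-rA}$ and conditional expectations are contractions of $L^2(\Omega;\R^d)$, Minkowski's inequality shows that $y\in\Hc$:
\begin{equation}\label{mink}
\|y\|\le\int_0^\infty e^{-\rho r}\|p_{\cdot+r}\|\,dr\le\int_0^\infty e^{-\rho r/2}\|p\|\,dr<\infty.
\end{equation}

\begin{Lemma}[{\em Change of control}]\label{lem}
Let $G,M\ge0$, let $k,\ell>0$ solve \eqref{ric}, and assume that $p\in\Hc$ is $\F^0$-adapted or that $S=0$. Then $u\mapsto v=u+AZ$ is a bijection from $\Uc$ onto $\Hc$, and
\begin{equation}\label{distance}
I(u)=\|v-y\|^2+z'\ell z-2z'\bar y_0-\|y\|^2 .
\end{equation}
Hence $I$ has a unique minimiser in $\Uc$. It is given by $u=y-AZ$, and its state has mean
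\begin{equation}\label{mean}
\bar Z_t=e^{-t\ell}z+\int_0^te^{-(t-s)\ell}\bar y_s\,ds,\qquad\text{where}\quad \bar y_s=\int_s^\infty e^{-(\rho+\ell)(r-s)}\bar p_r\,dr.
\end{equation}
\end{Lemma}

\noindent{\bf Proof.} {\it Step 1: the quadratic part.} Let $u$ be a control which is square-integrable on each $[0,\tau]\times\Omega$, and set
\[
\phi_t=\E[Z_t'AZ_t]=\E[Z_t'kZ_t]+\bar Z_t'(\ell-k)\bar Z_t.
\]
It\^o's formula and \eqref{ric} give, respectively,
\begin{align*}
2\E[u_t'AZ_t]&=\dot\phi_t-\E[Z_t'SkSZ_t],\\
\E[|AZ_t|^2]&=-\rho\phi_t+\E[Z_t'SkSZ_t]+\E[\tilde Z_t'G\tilde Z_t]+\bar Z_t'M\bar Z_t.
\end{align*}
We add these two lines to $\E[|u_t|^2]$ and integrate against $e^{-\rho t}$. With $v=u+AZ$, we get
\begin{equation}\label{energy}
\int_0^\tau e^{-\rho t}\E\big[|u_t|^2+\tilde Z_t'G\tilde Z_t+\bar Z_t'M\bar Z_t\big]dt+e^{-\rho\tau}\phi_\tau
=z'\ell z+\int_0^\tau e^{-\rho t}\E[|v_t|^2]\,dt.
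\end{equation}
If $u\in\Uc$, then $v\in\Hc$. Moreover $e^{-\rho\tau}\phi_\tau$ is integrable in $\tau$, so it tends to zero along some sequence $\tau_n\to\infty$. Therefore
\begin{equation}\label{quad}
I(u)=z'\ell z+\|v\|^2-2\langle p,Z\rangle .
\end{equation}

\noindent{\it Step 2: the bijection.} Let $v\in\Hc$. The state of a preimage of $v$ must solve
\begin{equation}\label{closed}
dZ_t=(v_t-AZ_t)\,dt+SZ_t\,dW_t,\qquad Z_0=z.
\end{equation}
This equation has exactly one solution, because it splits into
\[
d\bar Z_t=(\bar v_t-\ell\bar Z_t)\,dt,\qquad d\tilde Z_t=(\tilde v_t-k\tilde Z_t)\,dt+S(\tilde Z_t+\bar Z_t)\,dW_t,
\]
a linear ordinary equation started at $z$, followed by a linear stochastic equation started at $0$ whose solution is centred. Set $u=v-AZ$. All the terms on the left of \eqref{energy} are nonnegative, so $\|u\|^2\le z'\ell z+\|v\|^2$. Then $Z=A^{-1}(v-u)\in\Hc$, and $u\in\Uc$.

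\vspace{1mm}
\noindent{\it Step 3: the linear part.} Variation of constants in the last two equations yields
\begin{equation}\label{duhamel}
Z_t=e^{-t\ell}z+\int_0^te^{-(t-s)A}v_s\,ds+\int_0^te^{-(t-s)k}SZ_s\,dW_s.
\end{equation}
The last term is orthogonal to $p_t$, for almost every $t$. This is trivial if $S=0$. Otherwise $p_t$ is measurable at time $0$ in the filtration $(\Fc_s\vee\Fc^0_\infty)_{s\ge0}$, in which $W$ is still a Brownian motion, since $\Fc_s$, the increments of $W$ after $s$ and those of $W^0$ after $s$ are mutually independent. As $A$ is self-adjoint, Fubini's theorem now gives
\[
\langle p,Z\rangle=z'\bar y_0+\int_0^\infty e^{-\rho s}\,\E\Big[v_s'\int_s^\infty e^{-(\rho+A)(t-s)}p_t\,dt\Big]ds=z'\bar y_0+\langle y,v\rangle.
\]
The exchange is justified because the integral of the absolute values is at most $\|v\|$ times the bound in \eqref{mink}. Inserting this in \eqref{quad} proves \eqref{distance}. The minimum is attained exactly at $v=y$, and \eqref{mean} is the expectation of \eqref{duhamel}.
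\ep

\begin{Remark}
{\rm In \cite{ABP,BP}, the linear coefficient of the value function solves a BSDE and is multiplied with the state in It\^o's formula. Its counterpart here is $y$, whose dynamics are never needed. Likewise, \eqref{energy} replaces the separate proof of admissibility in \cite[Appendix A.1]{ABP}. That proof ends with a bound in terms of $\int_0^\infty e^{-(\rho-2\epsilon)t}\E[P_t^2]\,dt$, which under \eqref{hyp} can be infinite for every $\epsilon>0$, for example if $P_t=e^{\rho t/2}/(1+t)$. Step 2 covers such prices as well.}
\ep
\end{Remark}

\subsubsection{Optimal installation rate}

For the data \eqref{dataC}, the system \eqref{ric} consists of two scalar quadratic equations. Their positive roots are
\begin{equation}\label{kl}
k=\frac{-(\rho-\sigma^2)+\sqrt{(\rho-\sigma^2)^2+4b^2\eta/\gamma}}{2},\qquad
\ell=\frac{-\rho+\sqrt{\rho^2+4\sigma^2k}}{2}.
\end{equation}
The constants of \cite{ABP} are $K=\gamma k/b^2$ and $\Lambda=\gamma\ell/b^2$. Writing out Lemma \ref{lem} (see Appendix \ref{A1}), we obtain the main theorem, that of \cite[Section 3.1]{ABP}.

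\begin{Theorem}\label{thC}
Under \eqref{hyp}, we have $K>\Lambda>0$, and $J_1$ has a unique minimiser $\hat\alpha\in\Hc$. With $k,\ell$ as in \eqref{kl}, this rate and the associated capacity $\hat X$ satisfy
\begin{align}
\hat\alpha_t={}&-\frac{bK}{\gamma}\big(\hat X_t-\E[\hat X_t]\big)-\frac{b\Lambda}{\gamma}\E[\hat X_t]-\frac{c}{2\gamma}\,\frac{\rho}{\rho+\ell}\nonumber\\
&+\frac{b(1+\theta)}{2\gamma}\int_t^\infty e^{-(\rho+k)(s-t)}\E[P_s|\Fc^0_t]\,ds\nonumber\\
&+\frac{b(1+\theta)}{2\gamma}\int_t^\infty\Big(e^{-(\rho+\ell)(s-t)}-e^{-(\rho+k)(s-t)}\Big)\E[P_s]\,ds,\label{alpha}\\[2mm]
\E[\hat X_t]={}&x_0e^{-\ell t}+\frac{b^2(1+\theta)}{2\gamma}\int_0^te^{-\ell(t-s)}\int_s^\infty e^{-(\rho+\ell)(r-s)}\E[P_r]\,dr\,ds\nonumber\\
&-\frac{\rho c}{b}\,\frac{1-e^{-\ell t}}{2\Lambda(\rho+\ell)}.\label{meanX}
\end{align}
\end{Theorem}

\noindent{\bf Interpretation and comments.} The five terms of \eqref{alpha} are the expansion of $b\hat\alpha=y-A\hat X$. The consumer forecasts the margin $(1+\theta)P-a$ earned by one unit of capacity. She discounts it at the rate $\rho+A$ rather than $\rho$, because her own feedback will erode any additional capacity at the rate $A$. This rate is $\ell$ on the mean and $k$ on deviations from the mean, which explains the two exponentials.

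\subsubsection{Long-term capacity}

The long-term level solves a linear equation in which $\ell$ does not appear.

\begin{Proposition}\label{prop}
In the setting of Lemma \ref{lem}, suppose that $\bar p_t\to p_\infty\in\R^d$ as $t\to\infty$. Then the optimal state and control satisfy
\[
\bar Z_t\to(M+SkS)^{-1}p_\infty,\qquad \bar u_t\to0.
\]
In particular, if \eqref{hyp} holds and $\E[P_t]\to P_\infty\in\R$, then $\E[\hat\alpha_t]\to0$ and
\begin{equation}\label{xhat}
\E[\hat X_t]\to\hat x(P_\infty):=\frac{(1+\theta)P_\infty-a}{2\sigma^2K}.
\end{equation}
\end{Proposition}

\noindent{\bf Proof.} Dominated convergence in \eqref{mean} gives first $\bar y_t\to(\rho+\ell)^{-1}p_\infty$ and then, $\bar y$ being continuous and hence bounded, $\bar Z_t\to\ell^{-1}(\rho+\ell)^{-1}p_\infty$. By \eqref{ric} this is the announced limit, and $\bar u_t=\bar y_t-\ell\bar Z_t\to0$. For \eqref{xhat}, insert \eqref{dataC}.
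\ep

\subsection{The firm's problem}

The firm reacts to $X$, which is not $\F^0$-adapted in general, but its own capacity carries no noise. This is the case $S=0$ of Lemma \ref{lem}, and it gives the theorem of \cite[Section 3.2]{ABP} (see Appendix \ref{A2}). We set $\kappa=\big(-\rho+\sqrt{\rho^2+4\lambda/h}\big)/2$, which is written $\tilde K/h$ in \cite{ABP}.

\begin{Theorem}\label{thF}
For $P,X\in\Hc$, the cost $J_2(\cdot\,;X)$ has a unique minimiser $\hat\nu\in\Hc$. This rate and the associated capacity $\hat Q$ satisfy
\begin{align*}
\hat\nu_t&=-\kappa\hat Q_t+\frac{\lambda\beta}{h}\int_t^\infty e^{-(\rho+\kappa)(s-t)}\E[D-X_s|\Fc_t]\,ds,\\
\E[\hat Q_t]&=q_0e^{-\kappa t}+\frac{\lambda\beta}{h}\int_0^te^{-\kappa(t-s)}\int_s^\infty e^{-(\rho+\kappa)(r-s)}\E[D-X_r]\,dr\,ds.
\end{align*}
If $\E[X_t]\to x_\infty\in\R$, then $\E[\hat Q_t]\to\beta(D-x_\infty)$ and $\E[\hat\nu_t]\to0$.
\end{Theorem}

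\noindent{\bf Interpretation and comments.} Since $\lambda/h=\kappa(\rho+\kappa)$, the firm moves at speed $\kappa$ towards a weighted average of its forecasts of $\beta(D-X)$. This is a discounted analogue of the tracking rule of \cite{BSV}.

\subsection{The social planner's problem}

Let $\zeta=(X,Q)'$, $e_1=(1,0)'$, $\Pi=e_1e_1'$ and
\[
N=\begin{pmatrix}\gamma/b^2&0\\0&h\end{pmatrix},\qquad
R=\begin{pmatrix}\lambda-\pi_0/D&\lambda\beta\\ \lambda\beta&\lambda\end{pmatrix},\qquad
T_t=\begin{pmatrix}\pi_0-2\lambda D-\theta P_t\\ \pi_1-2\lambda D\end{pmatrix}.
\]
Expanding the costs and using \eqref{annuity}, we see that $J_1+J_2$ equals, up to a constant,
\begin{equation}\label{costS}
\gamma\|\alpha\|^2+h\|\nu\|^2+\eta\|\tilde X\|^2+\langle\zeta,R\zeta\rangle+\langle T+ae_1,\zeta\rangle .
\end{equation}
Our convexity condition is $R\ge0$, that is,
\begin{equation}\label{convex}
\Delta:=4D^2\det R=4\lambda D(\pi_1-\pi_0)-\pi_1^2\ \ge\ 0.
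\end{equation}
The theorem of \cite[Section 3.3]{ABP} assumes the strict inequality; \eqref{convex} also allows the untaxed case $\pi_0=\pi_1=0$. The proof of the next statement is in Appendix \ref{A3}.

\begin{Theorem}\label{thS}
Under \eqref{hyp} and \eqref{convex}, the equations
\begin{equation}\label{ricS}
\bK N^{-1}\bK+\rho\bK=R+(\eta+\sigma^2K^{11})\Pi,\qquad
\bL N^{-1}\bL+\rho\bL=R+\sigma^2K^{11}\Pi,
\end{equation}
where $K^{11}=e_1'\bK e_1$, have a unique pair of symmetric positive-definite solutions, and $K^{11}\ge K$. The cost $J_1+J_2$ has a unique minimiser $(\alpha^*,\nu^*)$. These rates and the associated capacities $\zeta^*=(X^*,Q^*)'$ satisfy
\begin{align}
\begin{pmatrix}b\alpha_t^*\\ \nu_t^*\end{pmatrix}&=-N^{-1}\Big(\bK\big(\zeta_t^*-\E[\zeta_t^*]\big)+\bL\,\E[\zeta_t^*]+\frac12Y_t\Big),\label{ctrlS}\\
\E[\zeta_t^*]&=\Gamma_t\zeta_0-\frac12\int_0^t\Gamma_{t-s}N^{-1}\E[Y_s]\,ds,\label{meanS}
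\end{align}
where $\Gamma_t=e^{-tN^{-1}\bL}$, $\Xi_1=\rho+\bK N^{-1}$, $\Xi_2=\rho+\bL N^{-1}$ and
\[
Y_t=\int_t^\infty e^{-\Xi_1(s-t)}\E[T_s|\Fc_t^0]\,ds+\int_t^\infty\Big(e^{-\Xi_2(s-t)}-e^{-\Xi_1(s-t)}\Big)\E[T_s]\,ds+a\,\Xi_2^{-1}e_1.
\]
If $\E[P_t]\to P_\infty\in\R$, then
\begin{equation}\label{xstar}
\begin{aligned}
\E[X_t^*]&\to x^*(P_\infty):=D\,\frac{2\lambda D(2\pi_1-\pi_0+\theta P_\infty-a)-\pi_1^2}{\Delta+4\lambda\sigma^2K^{11}D^2},\\
\E[Q_t^*]&\to q^*(P_\infty):=\beta\big(D-x^*(P_\infty)\big).
\end{aligned}
\end{equation}
\end{Theorem}

\noindent{\bf Interpretation and comments.} The planner follows the same rule $u=y-AZ$ as the consumer, in dimension two. The formulae are those of \cite{ABP}, apart from two misprints in the statement of its arXiv version. There, the second columns of $\Xi_1$ and $\Xi_2$ contain a factor $b^2$ which is absent from the proof, and the integral in \eqref{meanS} has the opposite sign.

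\section{The asymptotic Pareto price}\label{sec:pareto}

The equilibria of \cite{ABP} depend on the control problems only through the long-term levels. The Stackelberg price is found there by minimising a quadratic function of one variable, and we do not revisit it. For the Pareto price, the inequality $K^{11}\ge K$ shortens the analysis. We recall the definition from \cite{ABP}.

\begin{Definition}
A number $P_\infty$ is an asymptotic Pareto price if $\hat x(P_\infty)=x^*(P_\infty)$. It is admissible if $P_\infty>0$, $0<x^*(P_\infty)<D$ and $q^*(P_\infty)>0$.
\end{Definition}

\begin{Theorem}\label{thP}
Assume \eqref{hyp} and \eqref{convex}, and set
\begin{align*}
n_1&=2\lambda D\Big(2\pi_1-\pi_0-\frac{a}{1+\theta}\Big)-\pi_1^2,\\
n_2&=2\lambda D\Big(2\sigma^2D\Big(K^{11}-\frac{\theta K}{1+\theta}\Big)+\frac{a}{1+\theta}-\pi_0\Big).
\end{align*}
There is exactly one asymptotic Pareto price. The corresponding distributed capacity and the price are
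\[
x^{Par}=\frac{n_1}{n_1+n_2}\,D,\qquad P^{Par}=\frac{2\sigma^2Kx^{Par}+a}{1+\theta}.
\]
This price is admissible if and only if $n_1>0$, $n_2>0$ and $\pi_1<2\lambda D$.
\end{Theorem}

\noindent{\bf Proof.} We take $x=\hat x(P_\infty)$ as the unknown, so that $(1+\theta)P_\infty=2\sigma^2Kx+a$. By \eqref{xstar}, the equation $x=x^*(P_\infty)$ reads $(n_1+n_2)x=n_1D$. Since $K^{11}\ge K$,
\[
n_1+n_2=\Delta+4\lambda\sigma^2D^2\Big(K^{11}-\frac{\theta K}{1+\theta}\Big)>0.
\]
Hence the solution is unique, and it lies in $(0,D)$ exactly when $n_1,n_2>0$. In that case the price is positive, and $q^*$ has the sign of $\beta$.
\ep

\vspace{3mm}
\noindent{\bf Interpretation and comments.} The criterion in \cite[Section 4.1]{ABP} is an alternative between two systems of four inequalities. Our three conditions are the last three of the first system. They imply its remaining inequality, and the second system, which requires $n_1,n_2<0$, never holds.

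\section{Extensions}\label{sec:ext}

We first observe that the condition $\rho>\sigma^2$ served only to obtain \eqref{XinH}. Theorems \ref{thC} and \ref{thS} therefore hold for every $\rho>0$, the other hypotheses being unchanged, if we minimise over the rates in $\Hc$ for which $X\in\Hc$. These are exactly the rates in $\Hc$ whose variance penalty $\eta\|\tilde X\|^2$ is finite, because \eqref{XinH} with $\sigma=0$ always gives $\bar X\in\Hc$.

We next consider the learning effect of \cite[Section 5]{ABP}, which adds $-\mu\alpha_t\E[X_t]$ to the running cost of the consumer, with $\mu>0$.

\begin{Theorem}
Assume \eqref{hyp} and set $\delta=\rho\mu/(2b)$.
\begin{itemize}
\item[(i)] If $\sigma^2K>\delta$, then Theorem \ref{thC} and \eqref{xhat} hold with the learning effect, provided that $\sigma^2k$ is replaced by $\sigma^2k-b^2\delta/\gamma$ in the definition of $\ell$, and $\sigma^2K$ by $\sigma^2K-\delta$ in \eqref{xhat}.
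\item[(ii)] If \eqref{convex} holds and $\sigma^2K^{11}>\delta$, then Theorem \ref{thS} holds with the learning effect, provided that $\sigma^2K^{11}$ is replaced by $\sigma^2K^{11}-\delta$ in the equation for $\bL$ and in \eqref{xstar}.
\end{itemize}
\end{Theorem}

\noindent{\bf Proof.} Integration by parts gives $-\mu\langle\alpha,\bar X\rangle=-\delta\|\bar X\|^2+\mu x_0^2/(2b)$. In the normal form, the only change is that the first diagonal entry of $M$ decreases by $b^2\delta/\gamma$. The hypotheses keep $M+SkS$ positive-definite, so \eqref{ric} still has a unique solution $\ell>0$. The sign of $M$ was used in Lemma \ref{lem} only to bound $\|u\|$ in Step 2. There, $\bar Z_t=e^{-t\ell}z+\int_0^te^{-(t-s)\ell}\bar v_s\,ds$ belongs to $\Hc$ by Minkowski's inequality, so the term in $M$ in \eqref{energy} is bounded uniformly in $\tau$, whatever its sign. Thus $u\in\Hc$, and the rest is unchanged.
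\ep

\section{Conclusions}\label{sec:conclu}

Under the hypotheses of \cite{ABP}, the cost of each player is a squared distance plus a constant, once the control is measured from the Riccati feedback. Existence, uniqueness, admissibility and the explicit formula all come from this representation. The forecast has the simple form \eqref{defy} because the generation noise is orthogonal to the price. A price that depends on the weather would leave Steps 1 and 2 of Lemma \ref{lem} intact, but would require a different computation in Step 3.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thC}}\label{A1}

We apply Lemma \ref{lem} with \eqref{dataC} and \eqref{kl}. By \eqref{ric}, $(k^2+\rho k)-(\ell^2+\rho\ell)=G>0$, so $K>\Lambda$. The increments of $W^0$ after $t$ are independent of $\Fc_t$, so $\E[p_s|\Fc_t]=\E[p_s|\Fc_t^0]$, and \eqref{defy} reads
\begin{equation}\label{yexp}
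y_t=\int_t^\infty e^{-(\rho+k)(s-t)}\E[p_s|\Fc_t^0]\,ds+\int_t^\infty\Big(e^{-(\rho+\ell)(s-t)}-e^{-(\rho+k)(s-t)}\Big)\bar p_s\,ds.
\end{equation}
The constant part $-b\rho c/(2\gamma)$ of $p$ contributes $-b\rho c/(2\gamma(\rho+\ell))$ to $y_t$. Then $\hat\alpha=(y-A\hat X)/b$ is \eqref{alpha}, and \eqref{mean} is \eqref{meanX}.
\ep

\subsection{Proof of Theorem \ref{thF}}\label{A2}

Up to terms that do not depend on $\nu$, $J_2/h$ has the form \eqref{normal} with $Z=Q$, $u=\nu$, $S=0$, $G=M=\lambda/h$ and $p=\lambda\beta(D-X)/h$. The system \eqref{ric} is solved by $k=\ell=\kappa$, so $A$ is multiplication by $\kappa$. Lemma \ref{lem} and Proposition \ref{prop} give all the assertions.
\ep

\subsection{Proof of Theorem \ref{thS}}\label{A3}

The cost \eqref{costS} has the form \eqref{normal} with $Z=N^{1/2}\zeta$, $u=N^{1/2}(b\alpha,\nu)'$ and
\[
S=\sigma\Pi,\qquad M=N^{-1/2}RN^{-1/2},\qquad G=M+\frac{b^2\eta}{\gamma}\Pi,\qquad p=-\frac12N^{-1/2}(T+ae_1).
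\]
The substitution $\bK=N^{1/2}kN^{1/2}$, $\bL=N^{1/2}\ell N^{1/2}$ turns \eqref{ricS} into \eqref{ric}. Since $M\ge0$ and its second diagonal entry is positive, $M+r\Pi>0$ for all $r>0$. In particular, $G>0$.

\vspace{1mm}
\noindent{\it Existence of $k$ and $\ell$.} For a symmetric matrix $B>0$, the only symmetric positive-definite solution of $k^2+\rho k=B$ is $\psi(B)=(B+\rho^2/4)^{1/2}-\rho/2$. The real function
\[
r\longmapsto e_1'\,\psi(G+\sigma^2r\Pi)\,e_1,\qquad r\ge0,
\]
is continuous, positive at $0$, and $O(\sqrt r)$ at infinity. It therefore has a fixed point $r>0$. The matrix $k=\psi(G+\sigma^2r\Pi)$ satisfies $SkS=\sigma^2r\Pi$, so $k$ and $\ell=\psi(M+\sigma^2r\Pi)$ solve \eqref{ric}.

\vspace{1mm}
\noindent{\it Uniqueness and comparison.} Let $k>0$ be any symmetric solution of the first equation in \eqref{ric}. Lemma \ref{lem}, with $(M,\ell,p)$ replaced by $(G,k,0)$, gives
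\[
z'kz=\min_{u\in\Uc}\big(\|u\|^2+\langle Z,GZ\rangle\big),\qquad z\in\R^2.
\]
This determines $k$, and hence $\ell=\psi(M+SkS)$. For $z=e_1$, the quantity being minimised is at least $\|u^1\|^2+(b^2\eta/\gamma)\|Z^1\|^2$, where the superscript denotes the first coordinate. By the same formula in dimension one, this is at least $b^2K/\gamma$. As $e_1'ke_1=b^2K^{11}/\gamma$, we get $K^{11}\ge K$.

\vspace{1mm}
\noindent{\it The formulae.} We now apply Lemma \ref{lem} to the planner's data. We have $N^{1/2}(\rho+k)N^{-1/2}=\Xi_1$ and $N^{1/2}(\rho+\ell)N^{-1/2}=\Xi_2$, so \eqref{yexp}, which holds in any dimension, gives $Y=-2N^{1/2}y$. Multiplying $u=y-AZ$ and \eqref{mean} by $N^{-1/2}$ yields \eqref{ctrlS} and \eqref{meanS}. Finally, by Proposition \ref{prop}, $\E[\zeta_t^*]$ converges to the solution $(x,q)'$ of
\[
\Big(\lambda-\frac{\pi_0}{D}+\sigma^2K^{11}\Big)x+\lambda\beta q=\lambda D+\frac{\theta P_\infty-\pi_0-a}{2},\qquad
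\lambda\beta x+\lambda q=\lambda\beta D.
\]
The second equation is $q=\beta(D-x)$. We insert it in the first, multiply by $4\lambda D^2$, and use $4\lambda^2D^2(1-\beta^2)=4\lambda D\pi_1-\pi_1^2$ to obtain \eqref{xstar}.
\ep

\end{document}
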